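# Generalization Error Bounds for Bayes Decision Rules: A Characterization and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For most loss functions, the optimal Bayesian decision is a nonlinear function of the posterior, and bounds for mixtures do not apply to it. Meir and Zhang (2003) asked for finite sample bounds for such procedures. We study this question for bounded losses and countable hypothesis spaces, seeking bounds that hold for all models, data distributions and posteriors. We show that a Bayes rule admits a vanishing bound in terms of the Kullback-Leibler divergence if and only if it is robust to contamination by a point mass. For Lipschitz losses that are uniformly convex of order $r$ on a normed space, we determine the worst-case rate up to constants. With $n$ observations and divergence at most $A\in[1,n]$, it is $\sqrt{(A/n)\log(en/A)}$ for $r=2$, and $(A/n)^{1/(r(r-1))}$ for $r>2$. The upper bounds follow from an inequality for arbitrary bounded functionals of the posterior. The squared expected generalization gap is at most a constant times the mean square error of estimating the functional from $m$ posterior draws, averaged over $m<\lfloor n/A\rfloor$. This inequality cannot be improved for any error sequence that decreases no faster than $1/m$.

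## 1. Introduction and Motivation

A Bayesian learner forms a posterior and then takes the action of least posterior expected loss. Under the quadratic loss this action is a mixture of hypotheses. Under other losses it may be a median, an expectile, or the solution of a high-dimensional stochastic program. One would like to certify its performance from the training sample, without assuming that the model is correct.

For real-valued mixtures and Lipschitz losses, Meir and Zhang (2003) obtained such a certificate. For bounded hypotheses its complexity term is of order $\sqrt{D(q\|\nu)/n}$, where $\nu$ is the prior, $q$ is any posterior and $D$ is the Kullback-Leibler divergence. Their argument rests on convex duality, and requires the prediction to be linear in $q$. They ended their paper by asking for bounds on optimal Bayesian procedures that are not mixtures.

Some condition on the loss is needed. Take a large finite input space, labels $y=\pm1$, the model $h_\theta(y|x)=(1+\eta y\theta_x)/2$, and a uniform prior on the signs $\theta_x$. If the inputs are distinct, the exact posterior has divergence at most $n\eta^2$, which can be made arbitrarily small. Yet the Bayes rule for the $0$–$1$ loss reproduces every training label, even when the labels are pure noise.

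This paper identifies the condition and the resulting rates, for losses with values in $[0,1]$. There are three main contributions.

1. **A bound for arbitrary functionals of the posterior** (Theorems 3–5). Suppose that the loss of a procedure can be estimated from $m$ posterior draws with mean square error $\varepsilon_m$. Then, uniformly over $D(q\|\nu)\le A$, its generalization gap is at most of order
$$\Big(\frac1M\sum_{m=0}^{M-1}\varepsilon_m\Big)^{1/2},\qquad M=\lfloor n/A\rfloor .$$
No linearity, convexity or continuity is assumed. The bound is optimal for every sequence with $(m+1)\varepsilon_m$ nondecreasing.

2. **A characterization** (Theorems 9 and 11). A Bayes rule has a vanishing bound, valid for all models and posteriors, exactly when a small added mass at an outcome cannot appreciably lower the loss at that outcome. Randomized rules that are arbitrarily close to optimal can have such bounds exactly when the decision problem is learnable.

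3. **Exact worst-case rates** (Theorem 10). We prove matching upper and lower bounds for Lipschitz, uniformly convex losses on normed spaces. In particular, the mixture rate $\sqrt{A/n}$ fails for a certain Lipschitz and strongly convex loss, by a factor of exact order $\sqrt{\log(en/A)}$.

Section 2 gives the framework and discusses earlier work. Section 3 introduces functionals of the posterior and an information inequality. Section 4 bounds their Rademacher complexity, and Section 5 derives data-dependent bounds. Section 6 treats Bayes rules, and Section 7 concludes. Two of the lower bounds are proved in the appendices.

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $\theta^m=(\theta_1,\dots,\theta_m)$. The point mass at $y$ is $\delta_y$, mutual information is $I$, and $\operatorname{sign}(0)=1$. All maps and suprema are assumed measurable.

## 2. A Decision Theoretic Framework for General Losses

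A *decision problem* consists of an outcome space $\mathcal Y$, an action space $\mathcal A$ and a loss $\ell:\mathcal Y\times\mathcal A\to[0,1]$. For a distribution $p$ on $\mathcal Y$, set
$$\ell(p,a)=\mathbf E_{Y\sim p}\,\ell(Y,a),\qquad H(p)=\inf_{a}\ell(p,a).$$
A *rule* $b$ assigns an action $b(p)$ to every $p$. The action may be randomized, in which case $\ell(y,b(p))$ denotes its average loss. A *Bayes rule* $a(\cdot)$ satisfies $\ell(p,a(p))=H(p)$ for all $p$, with ties broken in any fixed way.

A *model* is a countable family $\{h_\theta(\cdot|x)\}_{\theta\in\Theta}$ of conditional distributions on $\mathcal Y$ given $x\in\mathcal X$, together with a prior $\nu$. We call any distribution $q$ on $\Theta$ a posterior. Its predictive distribution is $p_q(x)=\sum_\theta q(\theta)h_\theta(\cdot|x)$, and on the example $z=(x,y)$ the rule $b$ incurs the loss
$$F(q,z)=\ell\big(y,b(p_q(x))\big).\tag{1}$$
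The sample $Z_1,\dots,Z_n$ is drawn independently from a distribution $\mu$, which need not be related to the model. The true and empirical losses are
$$L(q)=\mathbf E_{Z\sim\mu}F(q,Z),\qquad \hat L(q)=\frac1n\sum_{i=1}^nF(q,Z_i).$$
The best bound that depends on the posterior only through its divergence is
$$G_b(n,A)=\sup\ \mathbf E\sup_{q:\,D(q\|\nu)\le A}\{L(q)-\hat L(q)\},\tag{2}$$
where the outer supremum runs over input spaces, models and distributions $\mu$. An upper bound on $G_b$ covers exact, tempered and variational posteriors alike.

The bound of McAllester (2003) applies when $F$ is linear in $q$. Meir and Zhang (2003) allow a Lipschitz function of a real-valued linear functional, and the contraction inequality of Maurer (2016) permits Hilbert-valued ones. Majority votes are controlled through moments of the margin (Germain et al., 2015). Other work replaces a distribution on parameters by a single parameter under smoothness assumptions (Lemire Paquin et al., 2026). None of these approaches covers the minimizer of a general posterior expected loss.

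Closest to our work is the device of replacing the posterior by $m$ draws from it (Schapire et al., 1998; Langford et al., 2001; Morningstar et al., 2022). For a general functional it gives a gap of order $\sqrt{\varepsilon_m}+\sqrt{mA/n}$. When $\varepsilon_m$ is of order $1/m$, the best choice of $m$ yields $(A/n)^{1/4}$. Chaining over dyadic values of $m$ improves this to $\sqrt{A/n}\,\log(en/A)$, but it spends the entire divergence $A$ at every scale. We show that all scales share a single budget, which leads to the optimal bound.

## 3. Functionals of the Posterior under Entropic Constraints

Until Section 6, $\mathcal Q$ is any set of distributions on $\Theta$, and $F:\mathcal Q\times\mathcal Z\to[0,1]$ is any function. The losses $L$ and $\hat L$ are defined as above. We set
$$\Omega_A=\{q\in\mathcal Q: D(q\|\nu)\le A\},$$
and consider only values of $A$ for which this set is nonempty.

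**Definition 1** *For $m\ge0$, the Monte Carlo risk of $F$ is*
$$\varepsilon_m=\inf_{\phi}\ \sup_{q\in\mathcal Q,\,z\in\mathcal Z}\mathbf E_{\theta^m\sim q^{\otimes m}}\big(\phi(\theta^m,z)-F(q,z)\big)^2 .$$
*Its running average is $\bar\varepsilon(M)=M^{-1}\sum_{m=0}^{M-1}\varepsilon_m$.*

The sequence $\varepsilon_m$ is nonincreasing, and $\varepsilon_0\le1/4$. The estimators $\phi$ serve only in the analysis, so the procedure itself need not sample.

### 3.1 Some Results on Mutual Information

Let $\sigma$ be uniform on $\{\pm1\}^n$ and let $W$ be any random variable. Pinsker's inequality and the independence of the signs give
$$\mathbf E\|\mathbf E[\sigma|W]\|_2^2\le 2\sum_iI(\sigma_i;W)\le 2I(\sigma;W).\tag{3}$$
For Bernoulli distributions with means $u,u'\in[1/4,3/4]$, Pinsker's inequality and the $\chi^2$ bound give
$$2(u-u')^2\le D(u\|u')\le\tfrac{16}3(u-u')^2.\tag{4}$$

The next lemma is what allows different scales to share a budget. Its telescoping argument is adapted from converse theorems for priority encoding and symmetric multiple descriptions (Albanese et al., 1996; Tian et al., 2009).

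**Lemma 2** *Let $\sigma$ take finitely many values. Suppose that, given $\sigma$, the variables $\theta_1,\theta_2,\dots$ are i.i.d. and independent of the sequence $W_1,W_2,\dots$. Then for all integers $1\le m(0)\le\dots\le m(T-1)$,*
$$\sum_{t=0}^{T-1}\frac{I(\theta^{m(t)};W_{t+1}\mid W^t)}{m(t)}\le I(\sigma;\theta_1).$$

**Proof** Set $\Gamma(m,t)=m^{-1}I(\sigma;\theta^m|W^t)$. By conditional independence,
$$I(\sigma;\theta_{j+1}|\theta^j,W^t)=I(\sigma;\theta_1|W^t)-I(\theta^j;\theta_{j+1}|W^t).$$
The last mutual information is nondecreasing in $j$, by exchangeability. Thus $\Gamma(m,t)$ is the running average of a nonincreasing sequence, and is nonincreasing in $m$.

Expanding $I(\sigma,W_{t+1};\theta^m|W^t)$ by the chain rule in both orders gives
$$m^{-1}I(\theta^m;W_{t+1}|W^t)=\Gamma(m,t)-\Gamma(m,t+1).$$
Put $m(T)=m(T-1)$. The $t$-th term in the lemma is then at most $\Gamma(m(t),t)-\Gamma(m(t+1),t+1)$. Hence the sum is at most $\Gamma(m(0),0)\le\Gamma(1,0)$. □

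## 4. The Rademacher Complexity of Nonlinear Functionals

For fixed $z_1,\dots,z_n$, define
$$\hat R_n(A)=\mathbf E_\sigma\sup_{q\in\Omega_A}\frac1n\sum_{i=1}^n\sigma_iF(q,z_i).$$

**Theorem 3** *For every $F:\mathcal Q\times\mathcal Z\to[0,1]$, every prior and every $1\le A\le n$,*
$$\hat R_n(A)\le25\sqrt{\bar\varepsilon(\lfloor n/A\rfloor)}.$$

The proof reveals the loss vector of the maximizer through a sequence of noisy observations. Chaining along such observations follows Asadi et al. (2018) and Zhou et al. (2023). Zadik (2026) gives a related account of Gaussian suprema in terms of estimation error. The additional step here is to charge each observation to the divergence, using Lemma 2.

**Proof** Write $M=\lfloor n/A\rfloor$ and $\bar\varepsilon=\bar\varepsilon(M)$. If $\bar\varepsilon=0$, then $F$ does not depend on $q$ and the claim is trivial. Otherwise, fix any map $\sigma\mapsto q_\sigma\in\Omega_A$ and set $U_i=F(q_\sigma,z_i)$. It suffices to bound $n^{-1}\mathbf E\langle\sigma,U\rangle$.

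*Step 1: noisy observations.* Given $\sigma$, draw $\theta_1,\theta_2,\dots$ independently from $q_\sigma$. Then
$$I(\sigma;\theta_1)\le\mathbf E D(q_\sigma\|\nu)\le A.$$
Given $\sigma$, and independently of these draws, generate i.i.d. pairs $W_1,W_2,\dots$. Each consists of a uniform index $i\in[n]$ and a Bernoulli variable with mean $\frac14+\frac12U_i$. Put
$$\bar U_t=\mathbf E[U|W^t],\qquad v_t=n^{-1}\mathbf E\|U-\bar U_t\|_2^2 .$$
The sequence $v_t$ is nonincreasing, and $v_0\le\varepsilon_0\le1/4$. The upper bound in (4) gives
$$I(\sigma;W_{t+1}|W^t)\le\tfrac43v_t.\tag{5}$$
The lower bound in (4) and the orthogonality of conditional expectations give
$$\begin{aligned}I(\theta^m;W_{t+1}|W^t)&\ge\frac1{2n}\mathbf E\big\|\mathbf E[U|W^t,\theta^m]-\bar U_t\big\|_2^2\\&=\frac{v_t}2-\frac1{2n}\mathbf E\big\|U-\mathbf E[U|W^t,\theta^m]\big\|_2^2\ \ge\ \frac{v_t-\varepsilon_m}2 .\end{aligned}\tag{6}$$
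The last inequality holds because the conditional mean estimates $U_i$ at least as well as any $\phi(\theta^m,z_i)$.

*Step 2: sharing the budget.* Let $\gamma_k=2^{-k}$, and let $K$ be the least $k\ge1$ with $\gamma_k^2<8\bar\varepsilon$. For $1\le k<K$, define
$$m_k=\#\{m\ge0:\varepsilon_m>\gamma_k^2/8\}.$$
Since $\varepsilon_{M-1}\le\bar\varepsilon\le\gamma_k^2/8$, we have $m_k<M$. The $m_k$ are nondecreasing, $\varepsilon_{m_k}\le\gamma_k^2/8$, and
$$\sum_{k<K}\gamma_k^2m_k=\sum_{m<M}\ \sum_{k<K:\,\gamma_k^2<8\varepsilon_m}\gamma_k^2\le\frac{32}3M\bar\varepsilon.\tag{7}$$

Let stage $k$ be the set of times $t$ with $\gamma_{k+1}^2<v_t\le\gamma_k^2$, and let $V_k$ be the sum of $v_t$ over this stage. The stages are consecutive intervals starting at $t=0$, and some may be empty. If $t$ lies in stage $k<K$, then $\varepsilon_0\ge v_t>\gamma_k^2/4$. Hence $m_k\ge1$ and $\varepsilon_{m_k}\le v_t/2$. Apply Lemma 2 with $m(t)=m_k$ on stage $k$, for each finite initial segment of these times. By (6),
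$$\sum_{k<K:\,V_k>0}\frac{V_k}{m_k}\le4A.\tag{8}$$
In particular, these stages are finite. Thus $t_k=\min\{t:v_t\le\gamma_k^2\}$ is finite for all $k\le K$, and $t_1=0$.

*Step 3: chaining.* Write
$$U=\bar U_0+\sum_{k<K}(\bar U_{t_{k+1}}-\bar U_{t_k})+(U-\bar U_{t_K}).$$
The first term contributes nothing to $\mathbf E\langle\sigma,U\rangle$, and the last contributes at most $n\gamma_K$. The $k$-th increment is a function of $W^{t_{k+1}}$, and its mean square norm is $n(v_{t_k}-v_{t_{k+1}})\le n\gamma_k^2$. By the Cauchy-Schwarz inequality, (3) and (5),
$$\mathbf E\langle\sigma,\bar U_{t_{k+1}}-\bar U_{t_k}\rangle\le\gamma_k\sqrt{2nI(\sigma;W^{t_{k+1}})}\le\gamma_k\sqrt{\frac{8n}3}\sum_{j\le k}\sqrt{V_j}.$$
Sum over $k$, using $\sum_{k\ge j}\gamma_k=2\gamma_j$. A second application of Cauchy-Schwarz, with (7) and (8), yields
$$\frac1n\mathbf E\langle\sigma,U\rangle\le\gamma_K+2\sqrt{\frac8{3n}}\sum_{j<K}\gamma_j\sqrt{V_j}\le\sqrt{8\bar\varepsilon}+\frac{64}3\sqrt{\frac{AM\bar\varepsilon}n}\le25\sqrt{\bar\varepsilon}.\qquad\square$$

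For linear functionals, $\varepsilon_m$ is of order $1/m$, and Theorem 3 exceeds the known bound by a factor $\sqrt{\log(en/A)}$. The next result shows that no better bound can be derived from the Monte Carlo risk alone. It is proved in Appendix A.

**Theorem 4** *Let $1/4\ge\rho_0\ge\rho_1\ge\dots>0$, with $(m+1)\rho_m$ nondecreasing. Let $1\le A\le n$ and $M=\lfloor n/A\rfloor$. There exist $\Theta,\nu,\mathcal Q,F$ and $\mu$ such that $\varepsilon_m\le\rho_m$ for all $m$, and*
$$\mathbf E\sup_{q\in\Omega_A}\{L(q)-\hat L(q)\}\ge\frac1{750}\Big(\frac1M\sum_{m<M}\rho_m\Big)^{1/2}.$$

## 5. Data-dependent Bounds

As in Meir and Zhang (2003), a union bound removes the need to fix $A$ in advance. Let $A_q=\max(1,\lceil D(q\|\nu)\rceil)$. If $A_q\le n$, define
$$\Lambda(q,\delta)=50\sqrt{\bar\varepsilon(\lfloor n/A_q\rfloor)}+\sqrt{\frac{\log(2A_q(A_q+1)/\delta)}{2n}}.$$
Otherwise set $\Lambda(q,\delta)=1$.

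**Theorem 5** *Let $F:\mathcal Q\times\mathcal Z\to[0,1]$ and $0<\delta<1$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*
$$|L(q)-\hat L(q)|\le\Lambda(q,\delta).$$
*On the same event, any minimizer $\hat q$ of $\hat L(q)+\Lambda(q,\delta)$ satisfies*
$$L(\hat q)\le\inf_{q\in\mathcal Q}\{L(q)+2\Lambda(q,\delta)\}.$$

**Proof** For $1\le A\le n$, symmetrization and Theorem 3 give
$$\mathbf E\sup_{q\in\Omega_A}\{L(q)-\hat L(q)\}\le50\sqrt{\bar\varepsilon(\lfloor n/A\rfloor)}.\tag{9}$$
The same holds for $\hat L-L$, because $1-F$ has the same Monte Carlo risk. By the bounded differences inequality, each supremum exceeds its mean by more than $\sqrt{\log(1/\delta')/(2n)}$ with probability at most $\delta'$. Take $\delta'=\delta/(2A(A+1))$, and sum over both signs and all $A\in[n]$. On the resulting event, for every $q$,
$$L(\hat q)\le\hat L(\hat q)+\Lambda(\hat q,\delta)\le\hat L(q)+\Lambda(q,\delta)\le L(q)+2\Lambda(q,\delta).\qquad\square$$

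Before turning to Bayes rules, we illustrate the theorem with mixtures composed to arbitrary depth. Let inputs lie in a Hilbert space, and let each $g_l(\theta,\cdot)$ be a 1-Lipschitz map from this space into its unit ball. Define a residual network by
$$u_0=x,\qquad u_{l+1}=u_l+\frac1T\sum_\theta q(\theta)g_l(\theta,u_l)\quad(0\le l<T).$$

**Corollary 6** *Let $F(q,(x,y))=\ell(y,u_T)$, where $\ell(y,\cdot)$ is $\kappa$-Lipschitz with values in $[0,1]$. Then $\varepsilon_m\le3\kappa^2/m$ for $m\ge1$. The first term of $\Lambda$ is therefore at most of order $(1+\kappa)\sqrt{(A_q/n)\log(en/A_q)}$, independently of depth and dimension.*

**Proof** Run the recursion with the empirical distribution of $\theta^m$ in place of $q$, and let $d_l$ be the root mean square error at layer $l$. The sampling error at the deterministic point $u_l$ has root mean square at most $m^{-1/2}$. Hence $d_{l+1}\le(1+1/T)d_l+1/(T\sqrt m)$, which gives $d_T\le(e-1)/\sqrt m$. □

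## 6. Bayes Decision Rules

We return to the functionals (1). For a rule $b$, define
$$\omega_b(t)=\sup_{p,\ y,\ 0\le s\le t}\big\{\ell(y,b(p))-\ell\big(y,b((1-s)p+s\delta_y)\big)\big\}.$$
We call $b$ *robust* if $\omega_b(t)\to0$ as $t\to0$. This is a uniform, one-sided variant of the qualitative robustness of Hampel (1971). It involves neither the model nor the data.

### 6.1 A Necessary and Sufficient Condition

**Lemma 7** *For every rule $b$ and $0<A\le n$, we have $G_b(n,A)\ge\frac12\omega_b(A/(2n))$.*

**Proof** Fix $p$, $y$ and $0<s\le A/(2n)$, and put $p'=(1-s)p+s\delta_y$. Since $G_b\ge0$, we may assume that $d=\ell(y,b(p))-\ell(y,b(p'))$ is positive.

Let $X$ be uniform on $[2n]$, and let $Y=y$ always. For $\theta\in\{0,1\}^{2n}$, let $h_\theta(\cdot|x)$ equal $\delta_y$ if $\theta_x=1$ and $p$ otherwise. Under $\nu$, the coordinates are independent with mean $s/2$. Under $q$, they are independent with mean $s$ at observed inputs and mean $0$ elsewhere.

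Each coordinate contributes at most $s$ to the divergence, so $D(q\|\nu)\le A$. The predictive distribution is $p'$ at observed inputs and $p$ elsewhere. At least half of the inputs are unobserved, so $L(q)-\hat L(q)\ge d/2$. □

For the converse we need to estimate the loss of the rule by sampling. Continuity alone does not give this, since an empirical distribution may be far from $p$ in total variation. The optimality of a Bayes rule supplies what is missing.

Let $\hat p_m$ be the empirical distribution of independent draws $Y_1,\dots,Y_m$ from $p$, and put
$$\Delta(p,p')=\sup_y|\ell(y,a(p))-\ell(y,a(p'))|.$$

**Lemma 8** *Let $a$ be a Bayes rule and $\omega=\omega_a$. For all $p$, $m\ge1$ and $0<t\le1$,*
$$\mathbf E\Delta(p,\hat p_m)\le\omega(t)+2\omega(1/m)/t.\tag{10}$$
*If $\omega(t)\le Bt^\alpha$ on $[0,1]$, with $B\ge1$ and $0<\alpha\le1$, then*
$$\mathbf E\Delta(p,\hat p_m)^2\le8B^2m^{-2\alpha^2/(1+\alpha)}.\tag{11}$$
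*In every model, the functional (1) with $b=a$ has $\varepsilon_m\le\sup_p\mathbf E\Delta(p,\hat p_m)^2$.*

**Proof** Let $a''=a((1-t)p+t\delta_y)$. For any action $a'$, the optimality of $a''$ gives
$$\begin{aligned}(1-t)\ell(p,a')+t\ell(y,a')&\ge(1-t)\ell(p,a'')+t\ell(y,a'')\\&\ge(1-t)H(p)+t\ell(y,a(p))-t\omega(t).\end{aligned}$$
Thus $\ell(y,a(p))-\ell(y,a')\le\omega(t)+[\ell(p,a')-H(p)]/t$. Take $a'=a(p')$, and then exchange $p$ and $p'$. This yields
$$\Delta(p,p')\le\omega(t)+J(p,p')/t,\tag{12}$$
where
$$J(p,p')=[\ell(p,a(p'))-H(p)]+[\ell(p',a(p))-H(p')].$$

We bound $\mathbf EJ(p,\hat p_m)$ by the usual stability argument (Bousquet and Elisseeff, 2002). Put $\hat p_0=p$, and define
$$P_m=\mathbf E\ell(p,a(\hat p_m)),\qquad Q_m=\mathbf E\ell(\hat p_m,a(\hat p_m)).$$
Then $Q_m\le H(p)\le P_m$ and $\mathbf EJ(p,\hat p_m)=P_m-Q_m$. By symmetry and the definition of $\omega$,
$$P_{m-1}-Q_m=\mathbf E[\ell(Y_m,a(\hat p_{m-1}))-\ell(Y_m,a(\hat p_m))]\le\omega(1/m).\tag{13}$$
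Using (13) at $m$ and $m+1$, together with $Q_{m+1}\le P_{m-1}$, we obtain $\mathbf EJ(p,\hat p_m)\le2\omega(1/m)$. This proves (10).

Under the Hölder condition we claim that $\Delta\le2B^{1/(1+\alpha)}J^{\alpha/(1+\alpha)}$. If $0<J\le B$, take $t=(J/B)^{1/(1+\alpha)}$ in (12). If $J=0$, let $t\to0$. If $J>B$, use $\Delta\le1$. Since $2\alpha/(1+\alpha)\le1$, squaring and applying Jensen's inequality gives (11).

Finally, given $\theta^m$ and $(x,y)$, draw $Y_j\sim h_{\theta_j}(\cdot|x)$ independently. Unconditionally, these draws are i.i.d. from $p_q(x)$. Take $\phi=\mathbf E[\ell(y,a(\hat p_m))|\theta^m]$, which does not depend on $q$, and apply Jensen's inequality. □

For $0<u\le1$, define
$$\psi_\alpha(u)=u^{\alpha^2/(1+\alpha)}\quad(0<\alpha<1),\qquad\psi_1(u)=\sqrt{u\log(e/u)}.$$

**Theorem 9** *Let $a$ be a Bayes rule for a loss with values in $[0,1]$. The following are equivalent.*

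1. *The rule is robust.*
2. *$\sup_p\mathbf E\Delta(p,\hat p_m)\to0$ as $m\to\infty$.*
3. *$G_a(n,A_n)\to0$ whenever $A_n\ge1$ and $A_n/n\to0$.*
4. *$G_a(n,1)\to0$.*

*If they fail, then $G_a(n,A)\ge\omega_a(0+)/2>0$ for all $n$ and all $A>0$. If $\omega_a(t)\le Bt^\alpha$ with $B\ge1$ and $0<\alpha\le1$, then*
$$G_a(n,A)\le C_\alpha B\,\psi_\alpha(A/n)\qquad(1\le A\le n).\tag{14}$$

**Proof** To obtain 2 from 1, let $m\to\infty$ and then $t\to0$ in (10). Under 2, Lemma 8 and $\Delta\le1$ show that $\varepsilon_m\to0$ uniformly over models. The same then holds for $\bar\varepsilon(M)$, and (9) gives 3. Clearly 3 implies 4. Lemma 7 shows that 4 implies 1, and it also gives the stated lower bound. Finally, (14) follows by averaging (11), with $\varepsilon_0\le1/4$, and applying (9). □

Together with Lemma 7, the theorem shows that $G_a(n,1)$ decays polynomially exactly when $\omega_a$ satisfies a Hölder condition. Theorem 5 supplies the high-probability versions of the upper bounds.

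The bounds also apply, as lower bounds, to arbitrary learning algorithms, a use anticipated by Meir and Zhang (2003). Suppose that $\theta\sim\nu$ generates the labels, that the inputs are independent of $\theta$, and that $q$ is the exact posterior. The Bayes algorithm then has the least expected loss. By Theorem 5, every algorithm has expected loss at least $\mathbf E[\hat L(q)-\Lambda(q,\delta)]-\delta$.

### 6.2 Uniformly Convex Losses

**Assumption 1** *The set $\mathcal A$ is a convex subset of a normed space, and a Bayes rule exists. Each $\ell(y,\cdot)$ is $\kappa$-Lipschitz with values in $[0,1]$. For some $\lambda>0$ and $r\ge2$, and all $y,a,a'$,*
$$\ell\Big(y,\frac{a+a'}2\Big)\le\frac{\ell(y,a)+\ell(y,a')}2-\lambda\|a-a'\|^r.$$

The case $r=2$ is strong convexity. It includes expectiles of bounded outcomes, and convex Lipschitz programs on a Hilbert ball with a quadratic penalty.

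**Theorem 10** *Let $r\ge2$ and $\alpha=1/(r-1)$, so that $\alpha^2/(1+\alpha)=1/(r(r-1))$.*

*(a) Under Assumption 1, $\omega_a(t)\le\kappa(\kappa t/(2\lambda))^\alpha$, and*
$$G_a(n,A)\le C(\kappa,\lambda,r)\,\psi_\alpha(A/n)\qquad(1\le A\le n).$$

*(b) For each $r$ there is a single decision problem satisfying Assumption 1 such that*
$$G_a(n,A)\ge c\,\psi_\alpha(A/n)\qquad\text{for all }n\text{ and all }1\le A\le n,$$
*where $c>0$ is an absolute constant.*

**Proof** Let $p'=(1-t)p+t\delta_y$, and let $d=\|a(p)-a(p')\|$. Comparing each minimizer with the midpoint gives $J(p,p')\ge4\lambda d^r$. On the other hand,
$$J(p,p')=t\big[\ell(p,a(p'))-\ell(p,a(p))+\ell(y,a(p))-\ell(y,a(p'))\big]\le2t\kappa d.$$
Hence $d\le(\kappa t/(2\lambda))^\alpha$. This bounds $\omega_a$, and (14) gives (a). Part (b) is proved in Appendix B. □

It follows that the rate in (14) is optimal for every $\alpha\in(0,1]$, including the logarithm at $\alpha=1$. Particular losses, such as the scalar quadratic loss, may have faster rates.

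### 6.3 Nearly Optimal Rules

The Bayes rules for the $0$–$1$ loss and the absolute loss are not robust. It is therefore natural to ask whether a small sacrifice of optimality restores a bound. Let
$$\operatorname{reg}(b)=\sup_p\{\ell(p,b(p))-H(p)\},\qquad\Xi(n,A)=\inf_b\{\operatorname{reg}(b)+G_b(n,A)\},$$
where the infimum runs over randomized rules. Let
$$\mathcal E_m=\inf_{\hat a}\sup_p\{\mathbf E\ell(p,\hat a(Y_1,\dots,Y_m))-H(p)\}$$
be the minimax excess loss of a randomized learner that sees $m$ draws from $p$. The problem is *learnable* if $\mathcal E_m\to0$. The next result transfers to our setting the link between stability and learnability of Shalev-Shwartz et al. (2010).

**Theorem 11** *For every loss with values in $[0,1]$ and $1\le A\le n$,*
$$\tfrac12\,\mathcal E_{\lceil2n/A\rceil}\le\Xi(n,A)\le\inf_{m\ge1}\Big\{\mathcal E_m+\sqrt{\frac{mA}{2n}}\Big\}.$$
*Thus $\Xi(n,A)\to0$ as $A/n\to0$ if and only if the decision problem is learnable.*

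**Proof** Inequality (13) holds for any rule $b$, with $\omega_b$ in place of $\omega$, and then $Q_{m+1}\le H(p)+\operatorname{reg}(b)$. For $m=\lceil2n/A\rceil$, the learner $b(\hat p_m)$ therefore has excess loss at most
$$\operatorname{reg}(b)+\omega_b(A/(2n))\le\operatorname{reg}(b)+2G_b(n,A),$$
by Lemma 7. This proves the lower bound.

For the upper bound, let $b(p)$ run a nearly minimax learner on $m$ draws from $p$. Then $F$ is the mean of a $[0,1]$-valued function under $q^{\otimes m}$, and $D(q^{\otimes m}\|\nu^{\otimes m})\le mA$. The variational formula for the divergence and Hoeffding's lemma give
$$G_b(n,A)\le\inf_{\eta>0}\Big\{\frac{mA}\eta+\frac\eta{8n}\Big\}=\sqrt{\frac{mA}{2n}}.\qquad\square$$

## 7. Conclusion

For bounded losses, the Monte Carlo risk of a procedure controls its generalization uniformly over posteriors, and the relation in Theorem 3 is optimal in the worst case. For Bayes rules this leads to a necessary and sufficient condition on the decision rule alone, and to exact worst-case rates for uniformly convex losses.

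Several matters are not settled here. Our lower bounds concern guarantees that hold for all posteriors. The posteriors attaining them depend on the data, but need not arise from Bayes' formula, so exact posteriors may admit better rates. The logarithmic lower bound uses actions in $\ell_1$, and does not decide the case of a Hilbert norm. We have not optimized constants or treated unbounded losses.

## Appendix A. Proof of Theorem 4

We first record an estimate and a construction that are also used in Appendix B.

**Lemma 12** *Let $X_1,\dots,X_n$ be uniform on $[d]$, where $d\le n$, and let $\xi_1,\dots,\xi_n$ be uniform signs, all independent. Put $S_c=\sum_{i:X_i=c}\xi_i$ and $\tau_c=\operatorname{sign}(S_c)$. Then*
$$\mathbf E\frac1n\sum_i\xi_i\tau_{X_i}\ge\frac12\sqrt{\frac dn}.$$

**Proof** The left side equals $(d/n)\mathbf E|S_1|$. With $u=n/d\ge1$, we have $\mathbf ES_1^2=u$ and $\mathbf ES_1^4\le u+3u^2\le4u^2$. Hölder's inequality gives $\mathbf E|S_1|\ge u^{3/2}/(2u)$. □

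*The product construction.* Take finitely many levels $k$, with integers $1\le d_k\le n$ and biases $0<\eta_k\le1/2$. The input $x=(x_k)$ is uniform on $\prod_k[d_k]$, and the label $\xi$ is an independent uniform sign. A parameter is an array of signs $(\theta_{k,c})$, with $c\in[d_k]$, and $\nu$ is uniform. For a sign array $\tau$ of the same shape, let $q^\tau$ have independent coordinates with means $\eta_k\tau_{k,c}$. The $\chi^2$ bound gives
$$D(q^\tau\|\nu)\le\sum_kd_k\eta_k^2.\tag{15}$$
Given the sample, we choose $\tau$ at each level as in Lemma 12.

We now prove the theorem. For $k\ge0$, put
$$\gamma_k=2^{-k}\sqrt{\rho_0},\qquad m_k=\#\{m<M:\rho_m\ge\gamma_k^2\}\ge1.$$
Let $K$ be the least $k$ with $m_k=M$, and let $T=\sum_{k\le K}\gamma_k^2m_k$. Each $m<M$ is counted at some level $k\le K$ with $\gamma_k^2\ge\rho_m/4$. Hence $T\ge\frac14\sum_{m<M}\rho_m$. Since $\rho_m\ge\rho_0/(m+1)$, we also have $m_k\ge4^k$ for $k<K$.

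Use the product construction on levels $0,\dots,K$, with
$$\eta_k=\frac1{2\sqrt{m_k}},\qquad d_k=\big\lceil A\gamma_k^2m_k^2/T\big\rceil\le\lceil AM\rceil\le n.$$
By (15),
$$D(q^\tau\|\nu)\le\frac14\Big(A+\sum_k\frac1{m_k}\Big)\le\frac{A+7/3}4\le A.$$
Let $\mathcal Q=\{q^\tau\}$, and define
$$F(q^\tau,(x,\xi))=\frac12-\frac\xi{132}\sum_{k\le K}\gamma_k\tau_{k,x_k}\in[0,1].$$
Then $L(q^\tau)=1/2$ for all $\tau$. By Lemma 12 and $A/n\ge1/(2M)$, the expected gap is at least
$$\frac1{264}\sum_k\gamma_k\sqrt{\frac{d_k}n}\ge\frac1{264}\sqrt{\frac{AT}n}\ge\frac1{750}\Big(\frac1M\sum_{m<M}\rho_m\Big)^{1/2}.$$

It remains to bound $\varepsilon_m$. Estimate each $\tau_{k,x_k}$ by a majority vote over the $m$ draws. By Hoeffding's inequality, the vote errs with probability at most $\exp(-m/(8m_k))$. Minkowski's inequality gives
$$132\sqrt{\varepsilon_m}\le\sum_{k\le K}2\gamma_k\exp(-m/(16m_k)).$$
The terms with $\gamma_k^2\le\rho_m$ sum to at most $4\sqrt{\rho_m}$. If $\gamma_k^2>\rho_m$, then $m\ge m_k$, and so
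$$2m\rho_m\ge(m+1)\rho_m\ge m_k\rho_{m_k-1}\ge m_k\gamma_k^2.$$
Such a term is at most $2\gamma_k\exp(-\gamma_k^2/(32\rho_m))\le64\rho_m/\gamma_k$, and these terms sum to at most $128\sqrt{\rho_m}$. Hence $\varepsilon_m\le\rho_m$. □

## Appendix B. Proof of Theorem 10(b)

In both cases we construct a loss $\ell_0$ with values in $[-2,3]$, and take $\ell=(\ell_0+2)/5$.

### B.1 The Case $r=2$

*The decision problem.* Let $\mathcal A=\prod_{k\ge0}[-2^{-k},2^{-k}]$, a compact convex subset of $\ell_1$. Let $\mathcal Y$ consist of the eventually constant sign sequences. Write $a_k=2^{-k}b_k$ and $u_k=1-b_k^2$, and define
$$R(a)=\sum_k4^{-k}\big(37b_k^2+u_k^{3/2}\big)+\sum_{k<j}2^{-k-j}u_k^2b_j^2,\qquad\ell_0(y,a)=\frac{R(a)}{148}-\langle y,a\rangle.$$
We have $0\le R\le52$, and $R$ is constant on the vertices of $\mathcal A$. The cross terms vanish at the vertices. Away from the vertices, they add curvature at all finer levels.

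We compute with $R$ truncated to finitely many coordinates, in the interior of the box. The resulting inequalities extend to $\mathcal A$ by continuity and uniform convergence.

The second derivative of $u_k^{3/2}$ in $b_k$ is $3u_k^{-1/2}-6u_k^{1/2}$. The second derivative of $u_k^2b_j^2$ along a direction $h$, in the $b$ coordinates, is
$$(8b_k^2-4u_k)b_j^2h_k^2-16b_ku_kb_jh_kh_j+2u_k^2h_j^2\ge u_k^2h_j^2-68h_k^2.$$
Since $\sum_{j>k}2^{-k-j}\le4^{-k}$ and $2\cdot37=6+68$, the second derivative of $R$ along $h$ is at least
$$\sum_j\chi_j(2^{-j}h_j)^2,\qquad\text{where }\ \chi_j=u_j^{-1/2}+\sum_{k<j}2^{j-k}u_k^2\ge1.$$

Suppose that $k<j$ and $\chi_k,\chi_j\le2^i$. Then $u_k\ge2^{-2i}$, and therefore $2^{j-k}\le2^{5i}$. So at most $5i+1$ indices satisfy $\chi_j\le2^i$, and
$$\sum_j\frac1{\chi_j}\le\sum_{i\ge1}(5i+1)2^{1-i}=22.$$
By the Cauchy-Schwarz inequality, the second derivative of $R$ is at least $\frac1{22}(\sum_j2^{-j}|h_j|)^2$. Hence $R$ is strongly convex for the norm $\|a\|_1$.

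Next,
$$\frac{\partial R}{\partial b_j}=4^{-j}b_j(74-3\sqrt{u_j})-4b_ju_j\sum_{l>j}2^{-j-l}b_l^2+2b_j\sum_{k<j}2^{-k-j}u_k^2.$$
This is at most $85\cdot2^{-j}$ in absolute value, so $R$ is 85-Lipschitz in $\|a\|_1$. Thus Assumption 1 holds with $r=2$.

The derivative extends continuously to the boundary. At a vertex $b=\tau$, the gradient of $R/148$ in $a$ has coordinates $2^{-j-1}\tau_j$. By convexity, this vertex is the Bayes action for any outcome distribution whose mean $v$ satisfies
$$\tau_jv_j\ge2^{-j-1}\quad\text{for all }j.\tag{16}$$

*The model.* Given $n$ and $A$, let $K=1+\lfloor\log_4(n/A)\rfloor$, so that $K\ge\frac13\log(en/A)$. Use the product construction on levels $0,\dots,K-1$, with
$$\eta_k=2^{-k-1},\qquad d_k=\lceil4^kA/K\rceil\le n.$$
By (15), $D(q^\tau\|\nu)\le(A+4/3)/4\le A$. Let $h_\theta(\cdot|x)$ be the point mass at
$$(\theta_{0,x_0},\dots,\theta_{K-1,x_{K-1}},1,1,\dots).$$
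By (16), the Bayes action under $q^\tau$ at $x$ has $b_k=\tau_{k,x_k}$ for $k<K$, and $b_k=1$ for $k\ge K$.

Let the true outcome be $Y=\xi\cdot(1,1,\dots)$. The term $R$ contributes nothing to the gap, and the levels $k\ge K$ contribute zero in expectation. By Lemma 12, the expected gap for $\ell_0$ is at least
$$\sum_{k<K}2^{-k}\cdot\frac12\sqrt{\frac{d_k}n}\ge\frac12\sqrt{\frac{KA}n}\ge\frac14\psi_1(A/n).$$

### B.2 The Case $r>2$

*The decision problem.* For positive integers $m$ and $k$, let $d=\max(1,\lfloor mk/8\rfloor)$. There is a binary code $\tau\mapsto c(\tau)$ of length $mk$, indexed by $\tau\in\{\pm1\}^d$, with minimum distance at least $mk/4$. For $d=1$, use the repetition code. Otherwise choose codewords greedily, noting that a Hamming ball of radius $mk/4$ has relative volume at most $e^{-mk/8}$.

Split each codeword into $m$ blocks $c_j(\tau)\in\{0,1\}^k$. Distinct codewords then differ in at least $m/4$ blocks.

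For each pair $(m,k)$, reserve a separate finite set of coordinate vectors in $\ell_r$. It consists of one vector $\mathbf e_0$, and vectors $\mathbf e_{x,j,c}$ for $x\in[d]$, $j\in[m]$ and $c\in\{0,1\}^k$. Put $\gamma=(m^{-\alpha}/8)^{1/r}$, and define
$$w^{x,\tau}=m^{-\alpha}\sum_{j=1}^m\mathbf e_{x,j,c_j(\tau)}+\gamma\tau_x\mathbf e_0.$$
Since $\alpha r=1+\alpha$, we have $\|w^{x,\tau}\|_r^r=\frac98m^{-\alpha}$.

Let $\mathcal A$ be the closed convex hull of all these vectors, over all $(m,k)$. Let $\mathcal Y$ consist of the coordinate vectors and their negatives, and set
$$\ell_0(y,a)=\frac{\|a\|_r^r}{2r}-\langle y,a\rangle.$$
This loss is 2-Lipschitz on $\mathcal A$. It is uniformly convex of order $r$, by Clarkson's inequality
$$\Big\|\frac{a+a'}2\Big\|_r^r+\Big\|\frac{a-a'}2\Big\|_r^r\le\frac{\|a\|_r^r+\|a'\|_r^r}2.$$
Bayes actions exist because $\mathcal A$ is weakly compact. Thus Assumption 1 holds.

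*The model.* Given $n$ and $A$, take $m=\lfloor n/A\rfloor$ and $k=\lfloor A\rfloor$. Then $n/64\le d\le n$. Let $\nu$ be uniform on $\Theta=[m]\times\{0,1\}^k$, and let $h_{(j,c)}(\cdot|x)$ be the point mass at $\mathbf e_{x,j,c}$. Let $q^\tau$ be uniform on the $m$ pairs $(j,c_j(\tau))$. Its divergence is $k\log2\le A$, and its predictive mean at $x$ is
$$v=\frac1m\sum_j\mathbf e_{x,j,c_j(\tau)}.$$

We claim that the Bayes action is $w=w^{x,\tau}$. The gradient of the predictive loss at $w$ is
$$g=-\tfrac12v+\tfrac12\gamma^{r-1}\tau_x\mathbf e_0.$$
Every other generating vector $w'$ of $\mathcal A$ satisfies $\langle v,w-w'\rangle\ge m^{-\alpha}/4$ and $|\langle\mathbf e_0,w'\rangle|\le\gamma$. Therefore
$$\langle g,w'-w\rangle\ge m^{-\alpha}/8-\gamma^r=0.$$
This inequality extends to all of $\mathcal A$, which proves the claim.

Finally, let $X$ be uniform on $[d]$, and let $Y=\xi\mathbf e_0$ with $\xi$ an independent uniform sign. The loss of the Bayes action is a constant minus $\gamma\xi\tau_X$. Choose $\tau$ as in Lemma 12. The expected gap for $\ell_0$ is then at least
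$$\frac\gamma2\sqrt{\frac dn}\ge\frac\gamma{16}\ge\frac1{48}\Big(\frac An\Big)^{1/(r(r-1))}.\qquad\square$$
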